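# Non-Hermitian perturbations of chiral Gaussian ensembles: lower bounds beyond rank one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint eigenvalue density of a rank one anti-Hermitian perturbation of a chiral Gaussian ensemble is an explicit product. We show that for $\beta=2$ and rank two it acquires a factor whose exact evaluation is #P-hard. For $\beta=1,2,4$ and perturbations of full rank, it is NP-hard even to decide whether the density is positive at a given purely imaginary configuration. This remains true for a scalar matrix plus a matrix of rank three, where the support can meet a line segment in exponentially many isolated points.

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$ according to whether $\beta=1,2$ or $4$, and let $m\le n$. Take an $m\times n$ matrix $X$ over $\mathbb F$ whose real components are independent standard Gaussians, and a deterministic diagonal $m\times m$ matrix $G\ge0$. We study the perturbed chiral ensemble

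$$\widetilde H=\begin{pmatrix} iG& X\\ X^*&\mathbf 0_{n\times n}\end{pmatrix}.\tag{1.1}$$

For $\beta=4$ we use the complex representation and halve all multiplicities. Apart from $n-m$ zeros, $\widetilde H$ has $2m$ eigenvalues $z_1,\dots,z_{2m}$. They are symmetric about the imaginary axis and add up to $i\operatorname{Tr}G$.

Alpan and Kozhan [1] solved the case $\operatorname{rank}G=1$. They showed that every symmetric configuration in the upper half-plane with the right sum occurs, and that the joint density is a product of elementary factors. For $\beta=2$ and a given $l=\operatorname{Tr}G$, it is a constant multiple of $l^{1-m}e^{-l^2/4}\,\Pi(z)$, where

$$\Pi(z)=\prod_{j=1}^{2m}|z_j|^{n-m}e^{-z_j^2/4}\prod_{1\le j<k\le 2m}|z_j-z_k|.\tag{1.2}$$

In this paper we prove lower bounds on how far these two results can be extended. The main results are Theorems 5.1, 5.2 and 6.1.

- For $\beta=1,2,4$ and $G>0$, it is NP-hard to tell whether a box of purely imaginary configurations lies inside the support of the eigenvalue distribution or misses it. The data are integers of size $O(m^4)$ and the box has radius one (Theorem 5.1). So the density cannot be approximated within any factor in polynomial time, unless P = NP.
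- With integers written in binary, the same holds when $G$ is a scalar matrix plus a matrix of rank three. For such $G$ a segment can meet the support in exactly $2^{m/2-2}$ points (Theorem 5.2).
- For $\beta=2$ and $\operatorname{rank}G=2$, the density off the imaginary axis is (1.2) times a piecewise polynomial whose exact evaluation is #P-hard (Theorem 6.1).

These are worst-case statements about the exact joint distribution. They do not concern limiting statistics of typical eigenvalues, and we do not prove NP-hardness of the support for any fixed rank.

We first replace (1.1) by a quadratic matrix polynomial (Section 2). Counting its negative eigenvalues, we show that suitable clusters of zeros each force a discrete choice, and that majorization inequalities tie the choices together (Section 3). In the other direction, we realize the choices by direct sums of the Hermitian and non-Hermitian rank one models of [1], and a Jacobian computation then fills out an open set (Section 4). The reductions are in Sections 5 and 6.

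Exact distributions for rank one non-Hermitian perturbations of other ensembles can be found in [2, 15] and in the review [7]. For the GUE, Fyodorov and Khoruzhenko [11] treated any rank. In their model a configuration occurs exactly when its imaginary parts are majorized by the eigenvalues of the perturbation. Theorem 6.1 combines their formula with the interpolation argument of Dyer and Frieze [6]. A discrete relative is Narayanan's theorem on Kostka numbers [18].

If $iG$ in (1.1) is replaced by a *Hermitian* matrix of any rank, finding the possible spectra is an instance of Horn's problem [16]. These spectra therefore form a convex set that can be recognized by linear programming [10, 14]. The obstruction in Theorems 5.1 and 5.2 thus disappears if either the chiral structure or the non-Hermiticity is removed.

In mechanical terms, we ask whether prescribed decay rates can be obtained from a given damping matrix by choosing the stiffness. For one-dimensional damping this was solved by Veselić [19]; see also [3]. Inequalities of Wielandt–Lidskii type are known for hyperbolic quadratic problems [17] and for admissible pseudo-Hermitian matrices [8]. In those settings the sign characteristic [13] of each eigenvalue is fixed in advance. Here it is free, and it supplies our discrete choices. Other inverse eigenvalue problems are known to be NP-hard [5, 9], but their unknown matrices obey entrywise or feedback constraints, whereas our $X$ is arbitrary. We know of no earlier hardness result for (1.1).

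## 2. Quadratic matrix models

### 2.1. Reduction to a matrix polynomial

For a Hermitian matrix $A$ over $\mathbb F$, let $\mu_1(A)\le\mu_2(A)\le\cdots$ be its eigenvalues and $\det A$ their product. Over $\mathbb H$ this is the Moore determinant, a polynomial in the real components of $A$. We write $I_{1\times1}=e_1e_1^*$.

For Hermitian $m\times m$ matrices $D$ and $K$, put

$$P(s)=s^2-sD+K .$$

The *zeros* of $P$ are the $2m$ zeros $x_j$ of $\det P$. They satisfy

$$\sum x_j=\operatorname{Tr}D,\qquad \sum x_j^2=\operatorname{Tr}D^2-2\operatorname{Tr}K.\tag{2.1}$$

Taking a Schur complement in (1.1) shows that $z_j=iy_j$, where the $y_j$ are the zeros of $s^2-sG+XX^*$.

Purely imaginary configurations of distinct nonzero eigenvalues correspond to points of the simplex

$$\Delta_G=\Big\{y_1>\dots>y_{2m}>0:\ \sum y_j=\operatorname{Tr}G\Big\}.$$

Let $\mathcal A_\beta(G)$ be the set of $y\in\Delta_G$ that occur for some $X$. By (2.1) the spectrum is a proper function of $X$, so $\mathcal A_\beta(G)$ is the part of the support that lies in $\Delta_G$. If $\operatorname{rank}G=1$, then $\mathcal A_\beta(G)=\Delta_G$ by [1].

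Let $x$ be a set of $2m$ distinct real numbers, which we also regard as a decreasing tuple. We call $(D,x)$ *realizable* over $\mathbb F$ if $x$ is the zero set of $P$ for some Hermitian $K$ over $\mathbb F$. No sign condition is imposed on $K$. Realizability over $\mathbb R$ implies realizability over $\mathbb C$ and $\mathbb H$.

**Proposition 2.1.** *Let $D$ be real diagonal, $\theta>0$ and $c\in\mathbb R$. Suppose that $G=\theta(D+2c)\ge0$ and $y=\theta(x+c)\in\Delta_G$. Then $y\in\mathcal A_\beta(G)$ if and only if $(D,x)$ is realizable over $\mathbb F$.*

*Proof.* The substitution $P(s)\mapsto\theta^2P(s/\theta-c)$ turns $(D,x)$ into $(G,y)$. If all zeros of $P$ are positive, then $P(s)>0$ on $(-\infty,0]$. In that case $K=P(0)>0$, and $K$ can be written as $XX^*$. ∎

The functions $\mu_p(P(s))$ are locally Lipschitz in $s\in\mathbb R$. If $k$ of them vanish at a point, $\det P$ therefore has a zero of order at least $k$ there. Let $h(s)$ be the number of negative eigenvalues of $P(s)$. When all zeros are real and simple, it follows that $h$ jumps by $\pm1$ at each zero. Away from the zeros, the sign of $\det P$ gives

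$$h(s)\equiv\#\{j:x_j>s\}\pmod 2.\tag{2.2}$$

### 2.2. Rank one blocks

**Proposition 2.2.** *Let $x$ be a set of $2k$ distinct real numbers with sum $l$. Assume that either*

*(i) all elements of $x$ are positive, or*

*(ii) $x$ or $-x$ equals $\{a_1,-b_1,\dots,a_k,-b_k\}$ with $a_1>b_1>\dots>a_k>b_k>0$.*

*Then $x$ is the zero set of $P(s)=s^2-slI_{1\times1}+K$ for a real symmetric $K$ with cyclic vector $e_1$. In case (ii) we may also require*

$$\langle e_1,P(s)^{-1}e_1\rangle=\sum_{\xi\in x}\frac{w_\xi}{s-\xi},\qquad \xi\,w_\xi>0.\tag{2.3}$$

*Proof.* Replacing $P(s)$ by $P(-s)$ preserves (2.3), so in (ii) we may assume that $x$ itself has the stated form. By [1, Propositions 3.2 and 3.1], which rest on results of Arlinskiĭ–Tsekanovskiĭ and of Holtz, there is a $2k\times2k$ Jacobi matrix $\mathcal J$ with zero diagonal and positive off-diagonal entries such that $\mathcal J+ilI_{1\times1}$ has spectrum $ix$ in case (i), and $\mathcal J+lI_{1\times1}$ has spectrum $x$ in case (ii).

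Listing the odd coordinates first turns $\mathcal J$ into $\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$ with $B$ bidiagonal. Take $K=BB^T$ in (i) and $K=-BB^T$ in (ii). This matrix is tridiagonal with nonzero off-diagonal entries, so $e_1$ is cyclic. In (ii),

$$s\,\langle e_1,P(s)^{-1}e_1\rangle=\langle e_1,(s-\mathcal J-lI_{1\times1})^{-1}e_1\rangle,$$

and the right-hand side has positive residues. ∎

## 3. Location of the eigenvalues

The following inequality is of Lidskii type, and its proof follows Wielandt's method.

**Lemma 3.1.** *Let $Q(s)=s^2-sE+K$ have Hermitian $m\times m$ coefficients over $\mathbb F$, with $\|E\|\le R$. Suppose that $p_1<\dots<p_k$, $a_1\ge\dots\ge a_k>R/2$, $b_1\ge\dots\ge b_k>R/2$, and*

$$\mu_{p_j}(Q(a_j))\le0\le\mu_{p_j}(Q(-b_j)),\qquad j=1,\dots,k.\tag{3.1}$$

*Then $\sum_j(a_j-b_j)$ is at most the sum of the $k$ largest eigenvalues of $E$.*

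*Proof.* We may work over $\mathbb C$. In the quaternionic case, pass to the complex representation and replace each $p_j$ by the two indices $2p_j-1,2p_j$. Both sides of the conclusion double.

The derivative $Q'(s)=2s-E$ is positive definite for $s>R/2$ and negative definite for $s<-R/2$. Replacing $a_j,b_j$ by $a_j-\varepsilon,b_j+\varepsilon$ and letting $\varepsilon\downarrow0$ at the end, we may assume that (3.1) is strict.

We have $Q(a_{j+1})\le Q(a_j)$ and $Q(-b_j)\ge Q(-b_{j+1})$. By Sylvester's law, a subspace on which a Hermitian form is negative (or positive) definite extends to one of the largest possible dimension. So there are chains $V_1\subset\dots\subset V_k$ and $W_1\supset\dots\supset W_k$ with

$$\dim V_j=p_j,\quad Q(a_j)<0\text{ on }V_j,\qquad \dim W_j=m-p_j+1,\quad Q(-b_j)>0\text{ on }W_j .$$

For any two chains of these dimensions, Wielandt's lemma [4, §III.3] provides a $k$-dimensional subspace $L$ that has one basis with $j$-th vector in $V_j$ and another with $j$-th vector in $W_j$. Thus $\dim(L\cap V_j)\ge j$ and $\dim(L\cap W_j)\ge k-j+1$. The compression $Q_L$ of $Q$ to $L$ therefore satisfies

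$$\mu_j(Q_L(a_j))<0<\mu_j(Q_L(-b_j)).$$

Hence $\mu_j(Q_L(s))$ has a zero in $(-b_j,a_j)$ and another in $(a_j,\infty)$. Counted with multiplicity, these are all $2k$ zeros of $Q_L$. By (2.1), $\sum(a_j-b_j)<\operatorname{Tr}E_L$, and Ky Fan's maximum principle finishes the proof. ∎

Fix positive integers $R,q,d$, and put $m=(d+1)q$ and $c_g=8R(q+1-g)$ for $1\le g\le q$. We say that $x$ is *clustered* if it consists of the $2m$ numbers

$$r_g,\quad x_{g,0},\dots,x_{g,d},\quad -t_{g,1},\dots,-t_{g,d}\qquad(1\le g\le q),$$

where $c_g+3R<r_g<c_g+5R$ and

$$c_g+R>x_{g,0}>t_{g,1}>x_{g,1}>\dots>t_{g,d}>x_{g,d}>c_g-R.\tag{3.2}$$

Its *gaps* are the positive numbers

$$u_{g,j}=x_{g,j-1}-t_{g,j},\qquad v_{g,j}=t_{g,j}-x_{g,j}\qquad(1\le j\le d).$$

A *choice* is a vector $(k_g)\in\{0,\dots,d\}^q$. It determines two families of gaps,

$$\mathcal U=(u_{g,j})_{j\le k_g},\qquad\mathcal V=(v_{g,j})_{j>k_g}.$$

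We write $\mathcal U\prec_wE$ if, for every $k$, any $k$ members of $\mathcal U$ add up to at most the sum of the $k$ largest eigenvalues of $E$.

**Proposition 3.2.** *Let $x$ be clustered, and let $D=E+lI_{1\times1}$ with $E$ real diagonal, $\|E\|\le R$ and $l\ge0$. If $(D,x)$ is realizable over $\mathbb F$, then there is a choice such that*

$$\mathcal U\prec_wE\qquad\text{and}\qquad\mathcal V\prec_w-E.\tag{3.3}$$

*Remark.* For $q=d=1$ and $E=\operatorname{diag}(0,e)$, this says that $e\ge u_{1,1}$ or $e\le-v_{1,1}$. Our reductions combine many such alternatives.

*Proof.* Let $P$ realize $(D,x)$. Number the pairs $(g,j)$ by $p=(g-1)d+j$ and write $t_p=t_{g,j}$, so that $t_1>t_2>\cdots$.

Since $D\ge-R$, every $\mu_p(P(s))$ is strictly decreasing for $s<-R/2$. The zeros in this range are the $-t_p$. Consequently

$$\mu_p(P(-t_p))=0,\qquad h(-w)=\nu(w):=\#\{p:t_p>w\}\quad(w>R/2).\tag{3.4}$$

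We transfer this information to the positive axis with the identity

$$P(s)-P(-w)=(s+w)(s-w-D).$$

Let $s\ge2R$. For $w=s+R$ the right-hand side is negative semidefinite. For $w=s-R$ it is a positive semidefinite matrix minus a multiple of $I_{1\times1}$. Therefore

$$\nu(s+R)\le h(s)\le\nu(s-R)+1.$$

At $s=c_g+2R$ both values of $\nu$ equal $(g-1)d$, and $(g-1)(d+2)+1$ zeros lie to the right of $s$. At $s=c_g-2R$ both equal $gd$, and $g(d+2)$ zeros lie to the right. By (2.2),

$$h(c_g+2R)=(g-1)d+1,\qquad h(c_g-2R)=gd.$$

So $h$ increases by $d-1$ in total as $s$ moves leftwards through the $d+1$ zeros $x_{g,0},\dots,x_{g,d}$. It must drop at exactly one of them, which we call $x_{g,k_g}$, and rise at the others.

If $j\le k_g$, then $h=p+1$ just to the left of $x_{g,j-1}$. If $j>k_g$, then $h=p-1$ just to the right of $x_{g,j}$. By continuity,

$$\mu_{p+1}(P(x_{g,j-1}))\le0\quad(j\le k_g),\qquad\mu_p(P(x_{g,j}))\ge0\quad(j>k_g).\tag{3.5}$$

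We now remove the term $lI_{1\times1}$ from $D$ in two ways. First let

$$Q_+(s)=P(s)+(s+t_1)\,lI_{1\times1}=s^2-sE+(K+t_1lI_{1\times1}).$$

For $s\ge-t_1$, rank one interlacing gives $\mu_p(P(s))\le\mu_p(Q_+(s))\le\mu_{p+1}(P(s))$. By (3.4) and (3.5),

$$\mu_p(Q_+(x_{g,j-1}))\le0\le\mu_p(Q_+(-t_p))\qquad(j\le k_g).$$

Lemma 3.1, applied to any subset of these indices, gives $\mathcal U\prec_wE$.

Next let $Q_-(s)=P(-s)-slI_{1\times1}=s^2+sE+K$. Then $Q_-(t_p)\le P(-t_p)$ and $Q_-(-x_{g,j})\ge P(x_{g,j})$, so

$$\mu_p(Q_-(t_p))\le0\le\mu_p(Q_-(-x_{g,j}))\qquad(j>k_g).$$

Lemma 3.1 gives $\mathcal V\prec_w-E$. ∎

## 4. Jacobians

Fix a real diagonal $D$, and let $\mathcal H_D$ be the set of strictly decreasing $2m$-tuples with sum $\operatorname{Tr}D$. A *wall* is a hyperplane of $\mathcal H_D$ of the form

$$\sum_{j\in J}x_j=\sum_{p\in I}D_{pp},\qquad\emptyset\ne J\subsetneq\{1,\dots,2m\},\quad I\subset\{1,\dots,m\}.\tag{4.1}$$

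**Lemma 4.1.** *Suppose that the zeros $x$ of $P$ are real and simple, and that every Hermitian matrix commuting with both $D$ and $K$ is scalar. Then the map $K\mapsto x\in\mathcal H_D$ is a submersion at $K$. The second hypothesis holds if $x$ lies on no wall, and also for the blocks of Proposition 2.2.*

*Proof.* Let $f_j$ be a unit vector in the kernel of $P(x_j)$, and put $F_j=f_jf_j^*$. By first order perturbation theory, $dx_j$ is a nonzero multiple of $f_j^*\,dK\,f_j$. So it suffices to show that the real linear relations $\sum\alpha_jF_j=0$ form a space of dimension at most one.

Given such a relation, consider the Hermitian matrices $Y_k=\sum\alpha_jx_j^kF_j$. From $P(x_j)F_j=0$ and $Y_0=0$ we get

$$DY_1=Y_2,\qquad KY_1=D^2Y_1-Y_3.$$

The first equation shows that $Y_1$ commutes with $D$. The second then shows that $KY_1$ is Hermitian, so $Y_1$ commutes with $K$. Hence $Y_1$ is scalar. It determines the $\alpha_j$, because

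$$P(s)\sum_j\frac{\alpha_jF_j}{s-x_j}=\sum_j\alpha_j(s+x_j-D)F_j=Y_1 .$$

This proves the first claim.

If a non-scalar Hermitian matrix commutes with $D$ and $K$, then $P$ is a nontrivial direct sum. Applying (2.1) to one summand puts $x$ on a wall. For the blocks of Proposition 2.2, a matrix commuting with $lI_{1\times1}$ has the eigenvector $e_1$. If it also commutes with $K$, it is scalar by cyclicity. ∎

**Corollary 4.2.** *(i) The tuples realizable over $\mathbb F$ form a closed subset of $\mathcal H_D$, and realizability is constant along any path in $\mathcal H_D$ that avoids the walls.*

*(ii) Off the walls in $\Delta_G$, the eigenvalue distribution of (1.1) has a smooth density $f_\beta(G;y)$. It is positive exactly on $\mathcal A_\beta(G)$.*

*Proof.* On a compact set of tuples, a common shift makes all zeros positive. Then $K>0$, and $\operatorname{Tr}K$ is bounded by (2.1). So $K\mapsto x$ is proper and has closed image. By Lemma 4.1 the image is open off the walls, which gives (i).

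For (ii), recall that $K=XX^*$ has a smooth positive density on $\{K>0\}$, and integrate it over the compact fibres of this submersion. ∎

Let $x^0$ be a clustered set of integers. Denote by $\Omega(x^0)$ the set of all $x$ that have the same sum as $x^0$, satisfy $\|x-x^0\|_\infty<1/(2m)$, and have every gap strictly smaller than the corresponding gap of $x^0$. All these $x$ are clustered.

The next statement is a partial converse to Proposition 3.2.

**Proposition 4.3.** *Let $x^0$ be a clustered set of integers. Fix a choice, and split each of the families $\mathcal U$ and $\mathcal V$ into nonempty groups. Let $E$ be a diagonal matrix with $E_{11}=0$ whose nonzero entries are the sums of the groups of $\mathcal U$ and the negatives of the sums of the groups of $\mathcal V$. Put $l=\sum x_j^0-\operatorname{Tr}E$ and $D=E+lI_{1\times1}$. Then $(D,x)$ is realizable over $\mathbb R$ for $x=x^0$ and for every $x\in\Omega(x^0)$.*

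*Proof.* We first realize $x^0$. To a group of $\mathcal U$, assign the numbers $x_{g,j-1},-t_{g,j}$ of its members. To a group of $\mathcal V$, assign the numbers $x_{g,j},-t_{g,j}$. By (3.2) and Proposition 2.2(ii), we obtain one block

$$P_a(s)=s^2-sl_aI_{1\times1}+K_a\qquad(a\ge1)$$

for each group, and the $l_a$ are the nonzero entries of $E$.

The remaining numbers $r_g,x_{g,k_g}$ are positive and add up to $l$. Proposition 2.2(i) gives a block $P_0(s)=s^2-slI_{1\times1}+K_0$ with these zeros, and $K_0>0$. After a permutation of coordinates, the direct sum of all the blocks realizes $(D,x^0)$.

Next we couple the blocks. For each $a\ge1$, insert $\sqrt{\rho_a}$ into the two entries of $K$ that join the first coordinates of the blocks $0$ and $a$. The determinant is even in each $\sqrt{\rho_a}$, so it is a polynomial in the $\rho_a$. Its zeros are therefore smooth functions of all the $K_a$ and $\rho_a$ near the initial point, with negative $\rho_a$ allowed.

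Put $\phi_a(s)=\langle e_1,P_a(s)^{-1}e_1\rangle$ for $a\ge0$. If only $\rho_a$ is varied, the determinant equals

$$\big(1-\rho_a\phi_0(s)\phi_a(s)\big)\prod_{b\ge0}\det P_b(s).$$

Thus the zeros of the blocks $b\ne0,a$ stay fixed. The sum of the zeros of block $a$ changes at the rate

$$\delta_a=\sum_\xi w_\xi\,\phi_0(\xi),$$

where $\xi$ runs over the zeros of $P_a$ and $w_\xi$ is as in (2.3). We claim that

$$\delta_a<0\ \text{ for groups of }\mathcal U,\qquad\delta_a>0\ \text{ for groups of }\mathcal V.\tag{4.2}$$

To see this, write

$$\psi(s)=\langle e_1,(s^2+K_0)^{-1}e_1\rangle=\sum_k\frac{\omega_k}{s^2+\lambda_k^2},\qquad\omega_k,\lambda_k>0.$$

Then $\phi_0=\psi/(1-ls\psi)$, and $1-ls\psi(s)$ has the sign of $\det P_0(s)$. At a negative zero $\xi$ we have $w_\xi<0$ and $0<\phi_0(\xi)<\psi(\xi)$.

For a group of $\mathcal U$, each positive zero $\xi$ lies in an interval $(x_{g,k_g},r_g)$, on which $\det P_0<0$. So $w_\xi>0>\phi_0(\xi)$, and every term of $\delta_a$ is negative.

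For a group of $\mathcal V$, each positive zero $\xi$ has an even number of zeros of $P_0$ to its right. So $\det P_0(\xi)>0$ and $\phi_0(\xi)>\psi(\xi)$. Hence

$$\delta_a>\sum_\xi w_\xi\psi(\xi)=-\sum_k\omega_k\frac{\operatorname{Im}\phi_a(i\lambda_k)}{\lambda_k}=-l_a\sum_k\omega_k|\phi_a(i\lambda_k)|^2\ge0 .$$

Here we used $\operatorname{Im}P_a(i\lambda)=-\lambda l_aI_{1\times1}$ and $l_a<0$. This proves (4.2).

By Lemma 4.1, varying $K_a$ moves the zeros of block $a$ in any direction that preserves their sum. Since all $\delta_a\ne0$, the map from the parameters $(K_a),(\rho_a)$ to $\mathcal H_D$ is a submersion at the initial point.

Now fix $x\in\Omega(x^0)$, and lift $x^\varepsilon=x^0+\varepsilon(x-x^0)$, for small $\varepsilon$, to a smooth curve of parameters through the initial point. Along $x^\varepsilon$ all gaps decrease. So the sum of the zeros of block $a$ decreases for groups of $\mathcal U$ and increases for groups of $\mathcal V$. Its derivative at $\varepsilon=0$ is $\delta_a\rho_a'(0)$, and (4.2) gives $\rho_a'(0)>0$. Hence all $\sqrt{\rho_a}$ are real for small $\varepsilon>0$, and these $x^\varepsilon$ are realizable.

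Suppose that $x$ lies on no wall. The difference between the two sides of (4.1) is an integer at $x^0$, and it changes by less than $1$ between $x^0$ and $x$. If it is nonzero at $x^0$, it never vanishes on this segment. If it is zero at $x^0$, it vanishes only there, since it is affine and nonzero at $x$. So $x^\varepsilon$ avoids the walls for $0<\varepsilon\le1$, and $x$ is realizable by Corollary 4.2(i). The other points of $\Omega(x^0)$ are realizable by closedness. ∎

## 5. Eigenvalues for full rank non-Hermitian perturbations

For an integer matrix $G$ and an integer point $y^0\in\Delta_G$, let

$$\mathcal B(y^0)=\Big\{y:\ \sum y_j=\operatorname{Tr}G,\ \|y-y^0\|_\infty<1\Big\}.$$

This box contains an explicit rational point $y^*$ on no wall: add $2^{-j}$ to $y_j^0$ for each $j<2m$, and subtract the total from $y^0_{2m}$.

An instance of *exact cover* consists of three-element sets $T_1,\dots,T_q$ with union $\{1,\dots,N\}$. The question is whether some of them partition $\{1,\dots,N\}$. This problem and the subset sum problem are NP-complete [12].

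**Theorem 5.1.** *Given an instance of exact cover, one can compute in polynomial time a diagonal matrix $G>0$ of size $m=4q$ and a point $y^0\in\Delta_G$, both with integer entries of size $O(m^4)$, such that for $\beta=1,2,4$ and all $n\ge m$:*

*(i) if an exact cover exists, then $\mathcal B(y^0)\subset\mathcal A_\beta(G)$;*

*(ii) otherwise $\mathcal B(y^0)\cap\mathcal A_\beta(G)=\emptyset$.*

*In particular, it is NP-hard to decide whether $f_\beta(G;y)>0$ at a rational point $y$ off the walls.*

*Remarks.* 1. An approximation of $f_\beta(G;y^*)$ within any factor would distinguish (i) from (ii). So would such an approximation of the probability of $\mathcal B(y^0)$.

2. For any fixed $\varepsilon>0$, deciding whether a given configuration occurs remains NP-hard when $\operatorname{rank}G\le m^\varepsilon$, provided real eigenvalues are allowed. Replace $G$ by $G'=G\oplus\mathbf 0_{k\times k}$, with $k$ polynomially large, and add the eigenvalues $\pm1,\dots,\pm k$. If $\lambda\ne0$ is real and $(\lambda^2-i\lambda G'-XX^*)f=0$, then pairing with $f$ and taking imaginary parts gives $G'f=0$. So $f$ is a common eigenvector of $G'$ and $XX^*$, and the added eigenvalues split off.

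*Proof.* We begin with a normalization that will also serve in the next proof. Let $x^0$ be a clustered set of integers with $d\in\{1,3\}$. Let $E$ be an integer diagonal matrix with $E_{11}=0$, $\|E\|\le R$ and $l=\sum x^0_j-\operatorname{Tr}E>0$. Put $D=E+lI_{1\times1}$.

Obtain $x^1$ from $x^0$ by adding

$$-\frac d{8m},\ -\frac{d-1}{8m},\ \dots,\ \frac d{8m}$$

to the successive terms $x_{g,0},t_{g,1},\dots,x_{g,d}$ of each chain (3.2). This preserves the sum of the zeros and shortens each gap by $1/(8m)$. So every $x$ with the same sum and $\|x-x^1\|_\infty<1/(16m)$ belongs to $\Omega(x^0)$. With $c=8R(q+1)$, set

$$G=16m(D+2c),\qquad y^0=16m(x^1+c).\tag{5.1}$$

Then $G>0$, both $G$ and $y^0$ have integer entries, and $\mathcal B(y^0)\subset\Delta_G$. Proposition 2.1 gives two implications.

**(A)** If $x^0$ and $E$ satisfy the hypothesis of Proposition 4.3, then $\mathcal B(y^0)\subset\mathcal A_\beta(G)$.

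**(B)** If $\mathcal B(y^0)$ meets $\mathcal A_\beta(G)$, then the gaps of $x^0$ satisfy (3.3) for some choice.

For (B), Proposition 3.2 first gives (3.3) for some $x\in\Omega(x^0)$. Each of these inequalities involves fewer than $m$ gaps, and each gap differs from that of $x^0$ by less than $1/m$. Since $x^0$ and $E$ are integral, the inequalities hold for $x^0$ too.

Now we encode the instance. Take $d=3$ and $R=6N$. If $T_g=\{\alpha_1<\alpha_2<\alpha_3\}$, define the $g$-th cluster of $x^0$ by

$$r_g=c_g+4R,\qquad x_{g,0}=c_g,\qquad u_{g,j}=\alpha_{4-j},\qquad v_{g,j}=\alpha_j .$$

The six gaps add up to less than $R$, so (3.2) holds.

Let $N_j\ge1$ be the number of triples containing $j$. Let the diagonal of $E$ consist of $q$ zeros, followed by $1,\dots,N$, followed by $N_j-1$ copies of $-j$ for each $j$. This makes $4q$ entries. Since $N\le3q$,

$$l=\sum_g(2c_g+4R)-N(N+1)\ge120Nq-N(N+1)>0 .$$

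Also $c=O(m^2)$ and $l=O(m^3)$, which gives the bound on the entries in (5.1).

(i) Given an exact cover, choose $k_g=3$ for its triples and $k_g=0$ for the others. Then $\mathcal U$ consists of $1,\dots,N$, and $\mathcal V$ contains each $j$ exactly $N_j-1$ times. So (A) applies, with groups of one element.

(ii) Suppose that $\mathcal B(y^0)$ meets $\mathcal A_\beta(G)$, and take the choice given by (B). Let $(u_p)$ and $(\lambda_p)$ list the members of $\mathcal U$ and the positive entries of $E$, both in decreasing order and padded with zeros. By (3.3), the partial sums of $\lambda_p-u_p$ are nonnegative. Summation by parts gives $\sum u_p(\lambda_p-u_p)\ge0$, that is,

$$\sum\lambda_p^2-\sum u_p^2\ \ge\ \sum(\lambda_p-u_p)^2 .$$

The same argument applies to $\mathcal V$ and $-E$. Hence

$$\sum_{u\in\mathcal U}u^2+\sum_{v\in\mathcal V}v^2\ \le\ \operatorname{Tr}E^2=\sum_g\sum_{\alpha\in T_g}\alpha^2,\tag{5.2}$$

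and equality forces $\mathcal U$ to consist of $1,\dots,N$.

Cluster $g$ contributes $\alpha_1^2+\alpha_2^2+\alpha_3^2$ to the left-hand side if $k_g\in\{0,3\}$. If $k_g\in\{1,2\}$, it contributes the strictly larger number $\alpha_2^2+2\alpha_3^2$. So (5.2) is an equality and every $k_g$ is $0$ or $3$. The triples with $k_g=3$ then form an exact cover.

The last assertion of the theorem follows from Corollary 4.2(ii) at $y^*$. ∎

**Theorem 5.2.** *Let $a_1,\dots,a_k$ be positive integers with sum $W$, let $\mathcal S$ be the set of their subset sums, and let $m=2k+4$. One can compute in polynomial time an integer diagonal $m\times m$ matrix $G>0$, equal to a scalar matrix plus a matrix of rank three, such that the following holds for $\beta=1,2,4$ and all $n\ge m$.*

*(i) There is an injective affine map $y:[0,W]\to\Delta_G$ with*
$$y(\tau)\in\mathcal A_\beta(G)\iff\tau\in\mathcal S.$$

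*(ii) For each integer $\tau\in[0,W]$, one can compute in polynomial time an integer point $y^0\in\Delta_G$ such that $\mathcal B(y^0)$ is contained in $\mathcal A_\beta(G)$ if $\tau\in\mathcal S$, and is disjoint from it otherwise. So deciding whether $f_\beta(G;y)>0$ is NP-hard for these $G$.*

*Remarks.* 1. For $a_j=2^{j-1}$, the segment in (i) meets the support in exactly $2^{m/2-2}$ points. In particular, $\mathcal A_\beta(G)$ is not a union of fewer convex sets. This bound needs no complexity assumption. In rank one, $\mathcal A_\beta(G)$ is a single simplex.

2. For a scalar matrix plus a matrix of rank one, membership can be decided in polynomial time. After a shift, $\det P(s)=\det(s^2+K)-ls\det(s^2+K')$, where $K'$ is $K$ without its first row and column. By Cauchy's interlacing theorem and its converse, one only has to check that these two polynomials in $s^2$ have real, weakly interlacing zeros. We leave the case of a scalar matrix plus rank two open.

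*Proof.* Take $d=1$, $q=k+2$ and $R=W+3$, and drop the index $j$. Define a clustered set $x(\tau)$ by $t_g=c_g$, $r_g=c_g+4R-u_g+v_g$ and

$$(u_g,v_g)=\begin{cases}(a_g,\ a_g),&g\le k,\\ (1+\tau,\ W+2),&g=k+1,\\ (W+2,\ 1+W-\tau),&g=k+2.\end{cases}$$

Its sum $l=\sum_g(2c_g+4R)$ does not depend on $\tau$. Let

$$E=\operatorname{diag}(0,\,W+1,\,-W-1,\,0,\dots,0).$$

Define $G$ by (5.1) and put $y(\tau)=16m(x(\tau)+c)$.

Suppose that $x(\tau)$ satisfies (3.3). Then each of $\mathcal U$ and $\mathcal V$ has sum at most $W+1$. Neither can contain $W+2$, so $u_{k+1}\in\mathcal U$ and $v_{k+2}\in\mathcal V$. Let $\sigma$ be the sum of those $a_g$, $g\le k$, for which $k_g=0$. Then

$$(W-\sigma)+(1+\tau)\le W+1,\qquad\sigma+(1+W-\tau)\le W+1.$$

Hence $\tau=\sigma\in\mathcal S$.

Conversely, if $\tau\in\mathcal S$, there is a choice for which both inequalities are equalities. The hypothesis of Proposition 4.3 then holds with $\mathcal U$ and $\mathcal V$ as single groups.

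Part (i) now follows from Propositions 2.1, 3.2 and 4.3. Part (ii) follows from (A) and (B) with $x^0=x(\tau)$. ∎

## 6. Eigenvalues for rank two non-Hermitian perturbations

For $\eta\in(0,\infty)^m$, write $\eta_S=\sum_{j\in S}\eta_j$, and let

$$\Lambda(\gamma;\eta)=\sum_{S\subset\{1,\dots,m\}}(-1)^{|S|}\,(\gamma-\eta_S)_+^{m-2}.$$

**Theorem 6.1.** *Let $\beta=2$, $3\le m\le n$, and $G=\operatorname{diag}(\gamma_1,\gamma_2,0,\dots,0)$ with $\gamma_1>\gamma_2>0$.*

*(i) On the event that none of the $z_j$ lies on the imaginary axis, write $z_j=\xi_j+i\eta_j/2$ and $z_{m+j}=-\bar z_j$ with $\xi_j>0$, the $m$ pairs being listed in random order. On $\{\eta_j>0,\ \sum\eta_j=\gamma_1+\gamma_2\}$, the joint density with respect to $d\xi_1\cdots d\xi_m\,d\eta_1\cdots d\eta_{m-1}$ is*

$$C_{m,n}\,\frac{e^{-(\gamma_1^2+\gamma_2^2)/4}}{(\gamma_1-\gamma_2)(\gamma_1\gamma_2)^{m-2}}\;\Lambda(\gamma_2;\eta)\;\Pi(z),\tag{6.1}$$

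*where $C_{m,n}>0$ depends only on $m$ and $n$.*

*(ii) Computing $\Lambda(\gamma_2;\eta)$ for rational data in this range, with $m$ part of the input, is #P-hard under polynomial time Turing reductions.*

*Remarks.* 1. As $\gamma_2\to0$ only $S=\emptyset$ contributes, and (6.1) becomes the rank one formula of [1].

2. Unless FP = #P, the factor $\Lambda$ is not a product, determinant or Pfaffian of polynomial size with rational entries computable in polynomial time. The theorem does not exclude approximation at rank two.

*Proof.* (i) The event in question is that $P(s)=s^2-sG+K$, with $K=XX^*$, is positive definite for all real $s$. This holds exactly when $P(s)=(s-Z^*)(s-Z)$ for a matrix $Z$ with spectrum in the open lower half-plane, and then $Z$ is unique [13, Chapters 11–12].

Put $A=iZ$. Then $A=H+iG/2$ with $H$ Hermitian, $K=A^*A$, and the eigenvalues of $A$ are $z_1,\dots,z_m$. So $H\mapsto K$ is a bijection from the set where $A$ has spectrum in the open right half-plane onto our event. Its differential $dH\mapsto A^*dH+dH\,A$ has determinant $\prod_{j,k\le m}|z_j+\bar z_k|$.

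The density of $K$ is proportional to $(\det K)^{n-m}e^{-\operatorname{Tr}K/2}$, where

$$\det K=\prod_{j=1}^{2m}|z_j|,\qquad\operatorname{Tr}K=\frac12\sum_{j=1}^{2m}z_j^2+\frac12\operatorname{Tr}G^2 .$$

By [11, Eqs. (2)–(3)], the eigenvalues of $H+iG/2$ carry Lebesgue measure $dH$ to

$$c_m\prod_{j<k\le m}|z_j-z_k|^2\,d\xi\,\sigma_G(d\eta).$$

Here $c_m$ depends only on $m$, and $\sigma_G$ is the law of the diagonal of $U^*GU$ for a Haar unitary $U$. Altogether, the distribution on our event is a constant depending on $m,n$ times

$$e^{-\operatorname{Tr}G^2/4}\,\Pi(z)\,d\xi\,\sigma_G(d\eta).$$

To find $\sigma_G$, let $Y$ be a complex $2\times m$ matrix with density proportional to $e^{-\operatorname{Tr}YY^*}$. Conditionally on the eigenvalues $\gamma_1>\gamma_2$ of $YY^*$, the diagonal $\eta$ of $Y^*Y$ has law $\sigma_G$. Unconditionally, the $\eta_j$ are independent with density $te^{-t}$, and $YY^*=\sum\eta_j\pi_j$ with independent uniform rank one projections $\pi_j$.

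Identifying these projections with unit vectors of $\mathbb R^3$, we see that $\delta=\gamma_1-\gamma_2$ is the length of a sum of independent isotropic vectors of lengths $\eta_j$. One coordinate of this sum is a sum of uniform variables on $[-\eta_j,\eta_j]$. With $\Sigma=\sum\eta_j$, it has density

$$\varphi(t)=\frac1{(m-1)!\prod_j(2\eta_j)}\sum_S(-1)^{|S|}(\Sigma-t-2\eta_S)_+^{m-1}.$$

The length then has density $-2\delta\varphi'(\delta)$. Since $\Sigma-\delta=2\gamma_2$, the joint density of $(\eta_1,\dots,\eta_{m-1},\gamma_1,\gamma_2)$ is $e^{-\Sigma}\delta\,\Lambda(\gamma_2;\eta)/(m-2)!$.

The density of $(\gamma_1,\gamma_2)$ is $e^{-\Sigma}\delta^2(\gamma_1\gamma_2)^{m-2}/\big((m-1)!\,(m-2)!\big)$. Dividing, we find that $\sigma_G$ has density

$$\frac{(m-1)!\,\Lambda(\gamma_2;\eta)}{(\gamma_1-\gamma_2)(\gamma_1\gamma_2)^{m-2}}$$

for almost all $\gamma_1>\gamma_2>0$, and by continuity for all of them. This proves (6.1).

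(ii) We argue as in [6]. Given positive integers $a_1,\dots,a_{m-1}$, $k$ and $b\le\sum a_j$, it is #P-hard to count the $k$-element sets $S$ with $\sum_{j\in S}a_j=b$. Call this number $\mathcal N$. Put

$$M=1+\sum a_j,\qquad B=kM+b,\qquad\eta_j=M+a_j\ \ (j<m),\qquad\eta_m=2B+2.$$

The sets being counted are exactly those with $\eta_S=B$.

For $\gamma_2\in(B-1,B+1)$, the number $\gamma_1=\sum\eta_j-\gamma_2$ exceeds $\gamma_2$, so the data lie in the required range. On each of the intervals $(B-1,B)$ and $(B,B+1)$, the function $\Lambda(\gamma_2;\eta)$ is a polynomial in $\gamma_2$ of degree at most $m-2$. The two polynomials differ by

$$(-1)^k\,\mathcal N\,(\gamma_2-B)^{m-2}.$$

Evaluating $\Lambda$ at $m-1$ equally spaced rational points of each interval and interpolating, we recover $\mathcal N$ in polynomial time. ∎
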